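\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\veps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
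\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sra}{\Rightarrow}
\newcommand{\ol}{\overline}

\begin{document}
\title[Range conditions for Lyapunov operators]{Range conditions for Lyapunov operators of linear-quadratic problems in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quadratic storage functions for linear-quadratic problems on Hilbert spaces arise from a Lyapunov-like form inequality for the generator $A$ and the bounded output operator $C$. A non-negative solution $P$ with $\ran C^*\subset\ran P$ also yields the stabilizing output injection $-\frac12P^{-1}C^*$. Working in complex spaces, we ask whether every exponentially detectable pair $(A,C)$ has such a solution. If $A$ has a bounded $H^\infty$-calculus on a half-plane, this is true whenever $C$ is of trace class. If $A$ has no such calculus, the trace class operators $C$ admitting such a solution form a meagre set, even for scalar outputs. The trace class is the exact threshold: every other $C$ fails for some exponentially stable $A$ with a bounded calculus. For the weaker condition $\ran C^*\subset\ran P^{1/2}$, the same three statements hold with the Hilbert--Schmidt class in place of the trace class.
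\end{abstract}

\maketitle

\section{Introduction}
A storage function in the sense of Willems \cite{Willems} certifies an energy balance, and it often tells us how to stabilize the system as well \cite{BIW}. The simplest instance is a textbook design rule. A pair of matrices $(A,C)$ is detectable if and only if $A^*P+PA-C^*C$ is negative definite for some positive definite $P$, and then $F=-\frac12P^{-1}C^*$ is a stabilizing output injection, see \cite[Chapter 7]{Boyd}. The same matrix inequality governs strict dissipativity of linear-quadratic optimal control problems (OCPs) with state cost $\|Cx\|^2$, see \cite{GG}.

After first steps in \cite{GMS}, Gr\"une, Philipp, and Schaller \cite{GPS} carried this connection over to Hilbert spaces. They proved that exponential detectability yields a bounded non-negative solution $P$ of a form version of the inequality. Such a solution need not be invertible. For the converse implication they therefore assume that
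\[
\ran C^*\subset\ran P,
\]
which is exactly what gives a meaning to the formula for $F$. In this paper we ask whether this assumption can be {\em met}: does every exponentially detectable pair have a solution whose range contains that of $C^*$? In other words, does the design rule still reach all detectable systems? We also consider the inclusion $\ran C^*\subset\ran P^{1/2}$, which says that a multiple of $\<Px,x\>$ dominates the state cost.

As noted in \cite{GPS}, an invertible solution would do. Invertible solutions are well understood. They require the semigroup to be similar to a contraction semigroup after an exponential rescaling, which may fail \cite{Chernoff,LeMerdy}; see Mironchenko and Schwenninger \cite{MS} for the corresponding theory of coercive quadratic Lyapunov functions. Other recent work relates detectability to the turnpike property \cite{GL} and studies the dissipation inequality itself \cite{Reis}. To our knowledge, it has not been asked which subspaces fit into the range of a solution when no solution is invertible.

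For scalar outputs, and more generally for outputs of trace class, the answer turns out to be governed by a property strictly weaker than similarity to contractions, namely a bounded $H^\infty$-calculus on a half-plane. The closest earlier results thus come from Halmos' similarity problem. Bourgain \cite{Bourgain86} applied his Grothendieck theorem for the disc algebra \cite{Bourgain84} to polynomially bounded operators, and Bercovici and Prunaru \cite{BP} showed that such operators are intertwined with contractions by quasiaffinities. Paulsen characterized similarity to a contraction by complete boundedness \cite{Paulsen}, and Pisier \cite{Pisier} showed that polynomial boundedness is not sufficient. We use all of these ideas and add two steps. A minimax argument leads from the range of $P^{1/2}$ to that of $P$, which is not possible for a single output in general. A variant of Pisier's example, in which the anticommuting matrices are indexed by the output channels, then identifies the admissible operator ideals exactly.

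Section \ref{sec:problem} states the problem and interprets it in terms of passivity. In Section \ref{sec:dom} we characterize the detectable pairs for which the weaker inclusion can be met. Section \ref{sec:calc} contains the first main result, Theorem \ref{t:main}, which characterizes the half-plane calculus by the ranges of solutions, and the resulting dichotomy, Corollary \ref{c:dichotomy}. In Section \ref{sec:sharp} we prove the second one, Theorem \ref{t:sharp}: the trace class and the Hilbert--Schmidt class in this dichotomy cannot be enlarged by a single operator. The classical theorems that we use are stated in Appendix \ref{as:tools}.

\section{Lyapunov operators and the range condition}\label{sec:problem}
We begin by fixing conventions and recalling what we need from \cite{GPS}.

\smallskip
\textbf{Notation.} All Hilbert spaces are complex and non-zero, and scalar products are linear in the first argument. By $L(\calH,\calY)$, $\calS_\infty(\calH,\calY)$, $\calS_2(\calH,\calY)$, and $\calS_1(\calH,\calY)$ we denote the Banach spaces of bounded, compact, Hilbert--Schmidt, and trace class operators. The trace norm is $\|\cdot\|_1$, and $|D|:=(D^*D)^{1/2}$. For $c\in\calH$ we write $c^*$ for the functional $\<\,\cdot\,,c\>$. An operator $P$ is {\em strictly positive} if $P\ge\delta I$ for some $\delta>0$. The weak operator topology is abbreviated by WOT. For a scalar or matrix polynomial $f$, $\|f\|_\infty$ is the maximum of its norm on the unit circle $\T=\partial\D$.

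\smallskip
\textbf{The form inequality.} Let $A$ generate a $C_0$-semigroup $T(\cdot)$ on $\calH$ and let $C\in L(\calH,\calY)$. The pair $(A,C)$ is {\em exponentially detectable} if $A+FC$ generates an exponentially stable semigroup for some $F\in L(\calY,\calH)$. The OCPs in \cite{GPS} have dynamics $\dot x=Ax+Bu$ and running cost
\[
\ell(x,u)=\|Cx\|^2+\|Ku\|^2+2\Re\<z,x\>+2\Re\<v,u\>,
\]
where $B$ and $K$ are bounded and $\|Ku\|\ge c_K\|Bu\|$ with $c_K>0$. By \cite[Corollary 13]{GPS}, such an OCP is strictly pre-dissipative at a steady state with a quadratic storage function if and only if an algebraic condition on the steady state holds and some $P=P^*\in L(\calH)$ and $m>0$ satisfy
\begin{equation}\label{e:lyap}
\|Cx\|^2-2\Re\<Ax,Px\>\,\ge\,m\|x\|^2,\qquad x\in\dom A.
\end{equation}

\begin{defn}
A {\em Lyapunov operator} for $(A,C)$ is a non-negative $P\in L(\calH)$ which satisfies \eqref{e:lyap} with some $m>0$. The pair $(A,C)$ has the {\em range property} if $\ran C^*\subset\ran P$ for some Lyapunov operator $P$. It has the {\em weak range property} if $\ran C^*\subset\ran P^{1/2}$ for some Lyapunov operator $P$.
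\end{defn}

In these terms, \cite[Theorem 17]{GPS} states that
\begin{equation}\label{e:gps}
\begin{split}
\text{range property}\ &\Longrightarrow\ \text{exponential detectability}\\
&\Longrightarrow\ \text{existence of a Lyapunov operator.}
\end{split}
\end{equation}
Our question is when the first implication can be reversed. The following observation explains what is gained by this: the observer error system becomes strictly passive with respect to a disturbance $d$ of the measurement.

\begin{lem}
A non-negative $P\in L(\calH)$ is a Lyapunov operator with $\ran C^*\subset\ran P$ if and only if there are $F\in L(\calY,\calH)$ and $m>0$ such that for all $x\in\dom A$ and $d\in\calY$,
\[
2\Re\<(A+FC)x-Fd,Px\>\,\le\,\Re\<d,Cx\>-m\|x\|^2 .
\]
\end{lem}
\begin{proof}
Both sides are affine in $d$. Hence the inequality holds if and only if $2PF=-C^*$ and it holds for $d=0$. Given $2PF=-C^*$, the case $d=0$ is \eqref{e:lyap}. By Douglas' lemma (A1), a bounded $F$ with $2PF=-C^*$ exists if and only if $\ran C^*\subset\ran P$.
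\end{proof}

\textbf{The half-plane calculus.} In what follows, $\omega$ always denotes a positive number larger than the growth bound of $T(\cdot)$. For a rational function $r$ we set $\|r\|_\omega:=\sup\{|r(s)|:\Re s<\omega\}$. If this is finite, then $r(A)\in L(\calH)$ is defined by partial fractions.

\begin{defn}
The generator $A$ has a {\em bounded half-plane calculus} if there are $\omega$ and $\kappa$ such that $\|r(A)\|\le\kappa\|r\|_\omega$ for all rational $r$ with $\|r\|_\omega<\infty$.
\end{defn}

This is the rational form of the boundedness of the $H^\infty$-calculus on $\{\Re s<\omega\}$, see \cite{BHM,Haase}. We shall work with the Cayley transform
\[
W_\omega:=(1-\omega+A)(1+\omega-A)^{-1}\in L(\calH),
\]
whose spectrum lies in $\ol\D$. The operators $r(A)$ above are precisely the operators $f(W_\omega)$ with $f$ rational and without poles in $\ol\D$, and $\|r\|_\omega=\max_\T|f|$. Approximating $f$ by its Taylor polynomials, we see that it suffices to test the estimate on polynomials in $W_\omega$.

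\section{Dominated operators}\label{sec:dom}
In this section we reduce the weak range property to a property of the cone
\[
\calQ_\omega:=\big\{0\le Q\in L(\calH)\,:\,\Re\<Ax,Qx\>\le\omega\<Qx,x\>\text{ for all }x\in\dom A\big\}.
\]
This cone is convex, WOT-closed, and increasing in $\omega$. For $x\in\dom A$ and $y=(1+\omega-A)x$ we have
\[
\<Qy,y\>-\<QW_\omega y,W_\omega y\>=4\omega\<Qx,x\>-4\Re\<Ax,Qx\>.
\]
Therefore, for $Q\ge0$,
\begin{equation}\label{e:cayley}
Q\in\calQ_\omega\quad\Longleftrightarrow\quad W_\omega^*QW_\omega\le Q.
\end{equation}
We call an operator $D\in L(\calH,\calZ)$ into a Hilbert space $\calZ$ {\em dominated} if $D^*D\le Q$ for some $\omega$ and some $Q\in\calQ_\omega$. This notion depends on $A$, but not on $C$.

\begin{lem}\label{l:reduce}
Assume that $(A,C)$ has a Lyapunov operator and let $D\in L(\calH,\calZ)$.
\begin{enumerate}
\item[{\rm (a)}] There is a Lyapunov operator $P$ with $\ran D^*\subset\ran P^{1/2}$ if and only if $D$ is dominated.
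\item[{\rm (b)}] If there is a Lyapunov operator $P$ with $\ran D^*\subset\ran P$, then $|D|^{1/2}$ is dominated.
\end{enumerate}
\end{lem}
\begin{proof}
The operator $P_1:=\int_0^\infty e^{-2\omega t}T(t)^*T(t)\,dt\ge0$ satisfies
\[
2\Re\<Ax,P_1x\>=2\omega\<P_1x,x\>-\|x\|^2,\qquad x\in\dom A.
\]
If $P$ is a Lyapunov operator, then $2\Re\<Ax,Px\>\le\|C\|^2\|x\|^2$, and hence
\[
P\le Q:=P+\|C\|^2P_1\in\calQ_\omega .
\]
By (A1), the inclusion in (a) gives $D^*D\le kP\le kQ$ for some $k>0$. The inclusion in (b) gives $D^*D\le k^2P^2$, and thus $|D|\le kP\le kQ$, since the square root is operator monotone. This proves (b) and the necessity in (a).

Now let $P_0\ge0$ satisfy \eqref{e:lyap} with the constant $m$ and let $Q\in\calQ_\omega$ and $\veps>0$. Since $2\Re\<Ax,Qx\>\le2\omega\|Q\|\|x\|^2$,
\begin{equation}\label{e:add}
P_0+\veps Q\ \text{ satisfies \eqref{e:lyap} with the constant $m/2$ if }\ 4\veps\omega\|Q\|\le m.
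\end{equation}
If $D^*D\le Q$, then $\ran D^*\subset\ran(P_0+\veps Q)^{1/2}$ by (A1).
\end{proof}

The next lemma collects arguments from similarity theory in the form in which we need them. Parts (a) and (b) are a local version of Paulsen's theorem \cite[Chapter 9]{Paulsen}, and the idea of (c) is that of \cite{Bourgain86,BP}.

\begin{lem}\label{l:discrete}
Let $W\in L(\calH)$, $D\in L(\calH,\calZ)$, and $\kappa\ge0$. Consider the inequalities
\begin{equation}\label{e:stein}
D^*D\le Q,\qquad W^*QW\le Q
\end{equation}
for $Q\in L(\calH)$ and, for matrix polynomials $f(\zeta)=\sum_ka_k\zeta^k$, the estimate
\begin{equation}\label{e:vn}
\Big\|\sum\nolimits_kDW^k\otimes a_k\Big\|\le\kappa\|f\|_\infty .
\end{equation}
\begin{enumerate}
\item[{\rm (a)}] If $Q$ solves \eqref{e:stein}, then \eqref{e:vn} holds for all $f$ with $\kappa=\|Q\|^{1/2}$.
\item[{\rm (b)}] If \eqref{e:vn} holds for all $f$, then \eqref{e:stein} has a solution with $\|Q\|\le\kappa^2$.
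\item[{\rm (c)}] If $D=c^*$ with $c\in\calH$ and \eqref{e:vn} holds for all scalar $f$, then \eqref{e:stein} has a solution with $\|Q\|\le\beta^2\kappa^2$, where $\beta$ is the absolute constant in {\rm (A4)}.
\end{enumerate}
\end{lem}
\begin{proof}
(a). By \eqref{e:stein} there are contractions $W_0$ and $D_0$ with $Q^{1/2}W=W_0Q^{1/2}$ and $D=D_0Q^{1/2}$. Thus $DW^k=D_0W_0^kQ^{1/2}$, and the claim follows from (A2).

(b). By (A3) we have $DW^k=J_1U^kJ_2$ for $k\ge0$, with a unitary $U$, $\|J_1\|\le1$, and $\|J_2\|\le\kappa$. The subspace $\calN:=\bigcap_{k\ge0}\ker J_1U^k$ is $U$-invariant and contains the range of $J_2W-UJ_2$. If $\Pi$ is the orthogonal projection onto $\calN^\perp$, it follows that $\Pi J_2W=\Pi U\Pi J_2$ and $D=J_1\Pi J_2$. Hence $Q:=J_2^*\Pi J_2$ solves \eqref{e:stein}.

(c). Taking adjoints, we obtain $\|f(W^*)c\|\le\kappa\|f\|_\infty$ for all scalar polynomials $f$. By Bourgain's theorem (A4) there is a probability measure $\mu$ on $\T$ such that $f\mapsto f(W^*)c$ extends to an operator $J$ of norm at most $\beta\kappa$ on the closure of the polynomials in $L^2(\mu)$. Multiplication by $\zeta$ is an isometry $M$ on this space, and $W^*J=JM$, $J1=c$. For $Q:=JJ^*$ we get $W^*QW=JMM^*J^*\le Q$ and $|\<x,c\>|^2=|\<J^*x,1\>|^2\le\<Qx,x\>$.
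\end{proof}

This settles the weak range property for an individual pair.

\begin{prop}\label{p:weak}
An exponentially detectable pair $(A,C)$ has the weak range property if and only if, for some $\omega$ and $\kappa$, \eqref{e:vn} holds with $D=C$ and $W=W_\omega$ for all matrix polynomials. If $C$ has finite rank, this is equivalent to the existence of $\omega$ and $\kappa$ such that $\|Cr(A)\|\le\kappa\|r\|_\omega$ for all rational $r$ with $\|r\|_\omega<\infty$.
\end{prop}
\begin{proof}
The first claim follows from \eqref{e:gps}, \eqref{e:cayley}, Lemma \ref{l:reduce}(a), and Lemma \ref{l:discrete}(a),(b). It also gives the necessity in the second claim. For the sufficiency, write $C^*C=\sum_jc_jc_j^*$, where $c_j=C^*y_j$ and $(y_j)$ is an orthonormal basis of $\ran C$. Apply Lemma \ref{l:discrete}(c) to each $c_j$ and add the solutions.
\end{proof}

Our negative results for a fixed generator rest on a category argument.

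\begin{lem}\label{l:baire}
Let $\calX$ be $L(\calH,\calZ)$ or $\calS_p(\calH,\calZ)$ with $p\in\{1,2,\infty\}$, and assume that the dominated operators form a non-meagre subset of $\calX$. Then $A$ has a bounded half-plane calculus. If in addition $\dim\calZ=\infty$ and $\calX$ is $L(\calH,\calZ)$ or $\calS_\infty(\calH,\calZ)$, then some $\calQ_\omega$ contains a strictly positive operator.
\end{lem}
\begin{proof}
For large integers $n$ let $\calX_n$ be the set of all $D\in\calX$ such that $D^*D\le Q\le nI$ for some $Q\in\calQ_n$. This set is symmetric and convex. It is closed because $\{Q\in\calQ_n:Q\le nI\}$ is WOT-compact. The union of the $\calX_n$ is non-meagre, so one of them has an interior point and therefore contains a ball around zero. Hence there are $\omega$ and $\kappa$ such that every $D\in\calX$ of norm one satisfies $D^*D\le Q\le\kappa^2I$ for some $Q\in\calQ_\omega$.

Applying this to operators of rank one, we infer from \eqref{e:cayley} and Lemma \ref{l:discrete}(a) that $\|c^*f(W_\omega)\|\le\kappa\|f\|_\infty$ for all unit vectors $c$ and all scalar polynomials $f$. This is the first claim. Under the additional assumptions, every orthogonal projection $\Pi$ of finite rank in $\calH$ equals $D^*D$ for a partial isometry $D\in\calX$. Thus $\Pi\le Q_\Pi\le\kappa^2I$ with $Q_\Pi\in\calQ_\omega$. Any WOT cluster point $Q$ of the net $(Q_\Pi)$ lies in $\calQ_\omega$ and satisfies $Q\ge I$.
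\end{proof}

\section{The range property and the half-plane calculus}\label{sec:calc}
The inclusion $\ran D^*\subset\ran P^{1/2}$ is preserved when $P$ is increased, but the inclusion $\ran D^*\subset\ran P$ is not. We therefore cannot build $P$ by adding up pieces, and select it by a variational principle instead.

\begin{lem}\label{l:minimax}
Let $\calP\subset L(\calH)$ be a convex and WOT-compact set of non-negative operators such that, for some $\delta>0$,
\begin{equation}\label{e:envelope}
\sup_{P\in\calP}\<Px,x\>\ge\delta\|x\|^2,\qquad x\in\calH.
\end{equation}
Then for every $D\in\calS_1(\calH,\calZ)$ there is $P\in\calP$ with $\ran D^*\subset\ran P$.
\end{lem}
\begin{proof}
For $P\in\calP$ and $G\in L(\calZ,\calH)$ of finite rank set
\[
\varphi(P,G):=\tr(G^*PG)-2\Re\tr(DG).
\]
This function is affine and WOT-continuous in $P$ and convex in $G$. By the minimax theorem (A5) there is $P_*\in\calP$ with
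\[
\nu:=\inf_G\varphi(P_*,G)=\inf_G\max_{P\in\calP}\varphi(P,G).
\]
Since $\tr(G^*PG)\ge\<PGy,Gy\>$ for every unit vector $y$, \eqref{e:envelope} yields
\[
\max_{P\in\calP}\varphi(P,G)\ge\delta\|G\|^2-2\|D\|_1\|G\|.
\]
Hence $\nu$ is finite, and a sequence $(G_n)$ with $\max_P\varphi(P,G_n)\to\nu$ is bounded in operator norm. Moreover, $\veps_n:=\varphi(P_*,G_n)-\nu$ is non-negative and tends to zero. For unit vectors $x\in\calH$, $y\in\calZ$ and all $t\in\C$ we have
\[
0\le\varphi(P_*,G_n+t\,xy^*)-\nu=\veps_n+2\Re\big(t\<x,(P_*G_n-D^*)y\>\big)+|t|^2\<P_*x,x\>.
\]
Minimizing over $t$ gives $\|P_*G_n-D^*\|^2\le\veps_n\|P_*\|\to0$. Thus, if $y\in\calZ$ and $g$ is a weak cluster point of the bounded sequence $(G_ny)$, then $P_*g=D^*y$.
\end{proof}

We can now prove the first main result. Note that $C$ is an arbitrary bounded operator here.

\begin{thm}\label{t:main}
If $(A,C)$ is exponentially detectable, then the following statements are equivalent:
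\begin{enumerate}
\item[{\rm (i)}] $A$ has a bounded half-plane calculus.
\item[{\rm (ii)}] There is a bounded set $\calP$ of Lyapunov operators with a common constant $m$ which satisfies \eqref{e:envelope} for some $\delta>0$.
\item[{\rm (iii)}] For every Hilbert space $\calZ$ and every $D\in\calS_1(\calH,\calZ)$ there is a Lyapunov operator $P$ with $\ran D^*\subset\ran P$.
\item[{\rm (iv)}] For every Hilbert space $\calZ$ and every $D\in\calS_2(\calH,\calZ)$ there is a Lyapunov operator $P$ with $\ran D^*\subset\ran P^{1/2}$.
\item[{\rm (v)}] The union of the spaces $\ran P^{1/2}$ over all Lyapunov operators $P$ is non-meagre in $\calH$.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{e:gps} there is a Lyapunov operator $P_0$. If (i) holds with $\omega$ and $\kappa$, then Lemma \ref{l:discrete}(c) and \eqref{e:cayley} provide for each unit vector $c$ an operator
\begin{equation}\label{e:Qc}
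Q_c\in\calQ_\omega\qquad\text{with}\qquad cc^*\le Q_c\le\beta^2\kappa^2I.
\end{equation}

\noindent(i)$\Sra$(ii). For a sufficiently small $\veps>0$, the operators $P_0+\veps Q_c$, $\|c\|=1$, are Lyapunov operators with a common constant, see \eqref{e:add}. They form a bounded set, and \eqref{e:envelope} holds with $\delta=\veps$.

\noindent(ii)$\Sra$(iii). Let $b$ be a bound for $\calP$. The set of all $P$ with $0\le P\le bI$ which satisfy \eqref{e:lyap} with the given $m$ is convex, WOT-compact, and contains $\calP$. Lemma \ref{l:minimax} applies to this set.

\noindent(i)$\Sra$(iv). Write $D^*D=\sum_js_j^2c_jc_j^*$ with unit vectors $c_j$ and $\sum_js_j^2<\infty$. By \eqref{e:Qc}, the series $\sum_js_j^2Q_{c_j}$ converges in norm to some $Q\in\calQ_\omega$ with $D^*D\le Q$. Now use Lemma \ref{l:reduce}(a).

\noindent(iii)$\Sra$(v) and (iv)$\Sra$(v). Choosing $D=w^*$ with $w\in\calH$ shows that the union in (v) is all of $\calH$.

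\noindent(v)$\Sra$(i). If $w$ belongs to the union, then $w^*$ is dominated by Lemma \ref{l:reduce}(a). Hence (i) follows from Lemma \ref{l:baire} with $\calZ=\C$.
\end{proof}

Taking $D=C$, we obtain the answer to our question for outputs of trace class.

\begin{cor}\label{c:dichotomy}
Fix the generator $A$ and the output space $\calY$.
\begin{enumerate}
\item[{\rm (a)}] Assume that $A$ has a bounded half-plane calculus. For $C\in\calS_1(\calH,\calY)$, the pair $(A,C)$ has the range property if and only if it is exponentially detectable. For $C\in\calS_2(\calH,\calY)$, exponential detectability implies the weak range property.
\item[{\rm (b)}] Assume that $A$ has no bounded half-plane calculus and let $p\in\{1,2\}$. Then the set of all $C\in\calS_p(\calH,\calY)$ for which $(A,C)$ has the weak range property is meagre in $\calS_p(\calH,\calY)$. The same holds for the range property.
\end{enumerate}
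\end{cor}
\begin{proof}
Part (a) follows from Theorem \ref{t:main} and \eqref{e:gps}. The operators in (b) are dominated by Lemma \ref{l:reduce}(a), so Lemma \ref{l:baire} applies.
\end{proof}

Exponential detectability is preserved under small perturbations of $C$. In case (b), the generic detectable output in $\calS_p(\calH,\calY)$ therefore has neither property, provided that there is a detectable output in this space at all.

\begin{rem}
(a) By \cite[Lemma 4]{GPS}, the function $V_{P,w}(x)=\<Px,x\>+2\Re\<w,x\>$ with $P\ge0$ is bounded from below if and only if $w\in\ran P^{1/2}$, and it has a minimizer if and only if $w\in\ran P$. For an exponentially detectable pair, Theorem \ref{t:main} thus leaves two possibilities. Either for every $w$ there is a Lyapunov operator $P$ such that $V_{P,w}$ has a minimizer, or for generic $w$ all these functions are unbounded from below.

(b) For an analytic semigroup, a bounded half-plane calculus implies that some $e^{-\omega t}T(t)$ is similar to a contraction semigroup \cite{LeMerdy}. Then $\calQ_\omega$ contains a strictly positive operator, and by \eqref{e:add} a single operator suffices in Theorem \ref{t:main}(ii). This is false for the pairs constructed in Theorem \ref{t:sharp} below. There, the upper envelope in \eqref{e:envelope} is coercive although no Lyapunov operator is invertible.
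\end{rem}

The following example shows that the two range properties differ even for scalar outputs. In particular, the estimate for the single output $C$ in Proposition \ref{p:weak} does not imply the range property. The generator is a multiplier on a conditional basis, a classical source of counterexamples \cite[Chapter 9]{Haase}.

\begin{ex}
Let $\calH$ be the space of holomorphic functions $x$ on $\D$ for which $\|x\|:=\|(1-\zeta)^{-1/4}x\|_{H^2}$ is finite. The monomials $e_j=\zeta^{j-1}$, $j\ge1$, have equal norms and form a Schauder basis of $\calH$ by the Helson--Szeg\H o theorem \cite{HS}. We write $x=\sum_jx_je_j$ and define, for $\frac14<a<1$ and $\lambda_j:=4^{j^2}$,
\[
Ax:=-\sum_j\lambda_jx_je_j\qquad\text{and}\qquad Cx:=\sum_jj^{-a}x_j .
\]
On its maximal domain, $A$ generates an exponentially stable analytic semigroup \cite[Section 9.1]{Haase}. Splitting the sum at $j\approx|1-\zeta|^{-1}$ and summing the tail by parts gives
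\begin{equation}\label{e:abel}
\Big|\sum\nolimits_{j\le N}j^{-a}\zeta^{j-1}\Big|\lesssim|1-\zeta|^{a-1},\qquad\zeta\in\T,
\end{equation}
uniformly in $N$. As $|1-\zeta|^{2a-2+1/2}$ is integrable, $C$ is bounded by the Cauchy--Schwarz inequality. We claim that {\em $(A,C)$ has the weak range property if and only if $a>\frac12$, and the range property if and only if $a>\frac34$.}

Since $\calH$ embeds into $H^2$, the form $\<P_0x,x\>:=\sum_j|x_j|^2$ is bounded. It defines a Lyapunov operator, because
\[
\|x\|^2\lesssim\Big(\sum\nolimits_j|x_j|\Big)^2\le\sum\nolimits_j\lambda_j|x_j|^2=-\Re\<Ax,P_0x\>,\qquad x\in\dom A.
\]
If $a>\frac12$, then $C^*C\le kP_0$ for some $k$, and (A1) applies. If $a>\frac34$, then $g:=\sum_jj^{-a}e_j$ belongs to $\calH$ by \eqref{e:abel}, and $P_0g=C^*1$.

Conversely, let $P$ be any Lyapunov operator and set $p_{jk}:=\<Pe_k,e_j\>$. These numbers are bounded. The Cauchy--Schwarz inequality for the non-negative form on the left of \eqref{e:lyap} gives $|(jk)^{-a}+(\lambda_j+\lambda_k)p_{jk}|\lesssim(\lambda_j\lambda_k)^{1/2}$. Therefore
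\[
|p_{jk}|\lesssim2^{-|j^2-k^2|}\le2^{-j-k},\qquad j\ne k,
\]
and so $\<Px,x\>\lesssim\sum_j|x_j|^2$. Hence $C^*C\le kP$ forces $(j^{-a})\in\ell^2$, that is, $a>\frac12$. If $Pg=C^*1$ with $g\in\calH$, then $j^{-a}=\sum_kp_{jk}g_k=p_{jj}g_j+O(2^{-j})$. Since $p_{jj}\ge0$, it follows that $\Re g_j\gtrsim j^{-a}$ for large $j$. Adding a polynomial to $g$, we obtain $\tilde g\in\calH$ with $\Re\tilde g_j\gtrsim j^{-a}$ for all $j$. The $l$-th Taylor coefficient of $(1-\zeta)^{-1/4}$ is positive and of order $(l+1)^{-3/4}$. Thus the coefficient of $\zeta^{j-1}$ in $(1-\zeta)^{-1/4}\tilde g$ has real part $\gtrsim j^{1/4-a}$. These coefficients are square summable, so $a>\frac34$.
\end{ex}

\section{Outputs beyond the trace class}\label{sec:sharp}
We now show that the two operator ideals in Corollary \ref{c:dichotomy}(a) are optimal. The building block is a Foguel--Hankel matrix of the type used by Pisier \cite{Pisier}, see also \cite{DP}. In Pisier's example, each lacunary frequency carries one of a family of anticommuting matrices. Here each output channel carries one, and the frequencies run through its rows. The upper bound in the next lemma is essentially Pisier's, and we include a short proof. The point is the lower bound, which sees the full Hilbert--Schmidt norm.

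\begin{lem}\label{l:block}
Let $n\ge1$ and $\veps>0$. There are a finite-dimensional Hilbert space $\calE$, orthonormal vectors $e_1,\dots,e_n\in\calE$, and a nilpotent $W\in L(\calE)$ with the following properties:
\begin{enumerate}
\item[{\rm (a)}] $\|f(W)\|\le(1+4\veps)\|f\|_\infty$ for all scalar polynomials $f$.
\item[{\rm (b)}] If $s_1,\dots,s_n\ge0$, $\sum_js_j^2e_je_j^*\le Q$, and $W^*QW\le Q$, then $\|Q\|\ge\frac{\veps^2}2\sum_js_j^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $d=2^n$ and let $\sigma_1,\dots,\sigma_n$ be pairwise anticommuting self-adjoint unitary $d\times d$ matrices, for example the usual tensor products of Pauli matrices. For $a\in\C^n$ and $\sigma=\sum_ja_j\sigma_j$ we have $\sigma^*\sigma+\sigma\sigma^*=2\|a\|^2I$, so $\|\sigma\|\le\sqrt2\|a\|$. Define $n\times d$ matrices $R_1,\dots,R_d$ by
\[
(R_k)_{jl}:=(\sigma_j)_{kl}.
\]
For $b\in\C^d$, the number $a^\top R_kb$ is the $k$-th entry of $\sigma b$. Moreover, the $(i,j)$ entry of $\sum_kR_kR_k^*$ is $\tr(\sigma_i\sigma_j)=d\delta_{ij}$. Hence
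\begin{equation}\label{e:R}
\sum_{k=1}^d|a^\top R_kb|^2\le2\|a\|^2\|b\|^2\qquad\text{and}\qquad\sum_{k=1}^dR_kR_k^*=dI_n .
\end{equation}
Set $N:=2^d$. Let $\calE_1$ and $\calE_2$ be the spaces of polynomials of degree less than $N$ with coefficients in $\C^n$ and $\C^d$, respectively, equipped with the $H^2$-norm. Let $S_i$ be the truncated multiplication by $\zeta$ on $\calE_i$. Put $\gamma_l:=2^{-k}R_k$ if $l=2^k-1$ with $1\le k\le d$, and $\gamma_l:=0$ otherwise. Since $\gamma_l=0$ for $l\ge N$, the block Hankel matrix $\Gamma:=[\gamma_{i+j}]_{i,j=0}^{N-1}\in L(\calE_2,\calE_1)$ satisfies $S_1^*\Gamma=\Gamma S_2$. On $\calE:=\calE_1\oplus\calE_2$ we define the nilpotent operator
\[
W:=\begin{bmatrix}S_1^*&\veps\Gamma\\0&S_2\end{bmatrix},\qquad\text{so that}\qquad
f(W)=\begin{bmatrix}f(S_1^*)&\veps\Gamma f'(S_2)\\0&f(S_2)\end{bmatrix}.
\]
Let $\iota_1:\C^n\to\calE$ and $\iota_2:\C^d\to\calE$ be the embeddings as constant polynomials in $\calE_1$ and $\calE_2$. The vectors $e_j$ are the images of the standard basis under $\iota_1$.

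(a). By (A2) it suffices to show that $\|\Gamma f'(S_2)\|\le4\|f\|_\infty$. For $\psi=\sum_l\hat\psi(l)\zeta^l$ holomorphic on $\D$ set
\[
\|\psi\|_*^2:=\sum_{l\ge0}\frac{|\hat\psi(l)|^2}{(l+1)^2}=\frac1\pi\int_\D|\psi(\zeta)|^2\log\frac1{|\zeta|^2}\,d{\rm area}(\zeta).
\]
The first expression gives $\|\psi'\|_*\le\|\psi\|_{H^2}$ and the second gives $\|f\psi\|_*\le\|f\|_\infty\|\psi\|_*$. From $f'\phi=(f\phi)'-f\phi'$ we conclude that
\begin{equation}\label{e:bergman}
\|f'\phi\|_*\le2\|f\|_\infty\|\phi\|_{H^2},\qquad\phi\in H^2 .
\end{equation}
Let $g\in\calE_2$ and $h\in\calE_1$ be unit vectors and set $\Phi_k(\zeta):=h(\zeta)^\top R_kg(\zeta)$. The bilinear pairing of the coefficient sequences of $h$ and $\Gamma f'(S_2)g$ equals
\[
\Lambda:=\sum_{k=1}^d2^{-k}\,\widehat{f'\Phi_k}(2^k-1),
\]
and $\|\Gamma f'(S_2)\|$ is the supremum of $|\Lambda|$ over all such $g$ and $h$. By \eqref{e:R}, the vector $\Phi=(\Phi_k)_{k=1}^d$ satisfies $\|\Phi(\zeta)\|\le\sqrt2\|g(\zeta)\|\|h(\zeta)\|$, so its norm in $H^1(\C^d)$ is at most $\sqrt2$. We may assume $\Phi\ne0$. Let $\phi$ be a scalar outer function with $|\phi|^2=\|\Phi\|$ on $\T$ and set $\Psi:=\Phi/\phi$. Then $\Psi\in H^2(\C^d)$ and $\|\phi\|_{H^2}\|\Psi\|_{H^2}\le\sqrt2$. Using the Cauchy--Schwarz inequality twice, the bound $\sum_{k:\,2^k>l}4^{-k}\le\frac43(l+1)^{-2}$, and \eqref{e:bergman}, we obtain
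\begin{align*}
|\Lambda|&\le\sum_{k=1}^d2^{-k}\Big(\sum_{l<2^k}|\widehat{f'\phi}(l)|^2\Big)^{1/2}\|\Psi_k\|_{H^2}\\
&\le\tfrac2{\sqrt3}\|f'\phi\|_*\|\Psi\|_{H^2}\le\tfrac{4\sqrt2}{\sqrt3}\|f\|_\infty\le4\|f\|_\infty .
\end{align*}

(b). Let $\Sigma:=\operatorname{diag}(s_1,\dots,s_n)$ and $D:=\Sigma\iota_1^*$. Then $Q$ solves \eqref{e:stein}, and
\[
DW^{2^k}\iota_2=\veps2^k\Sigma\gamma_{2^k-1}=\veps\Sigma R_k,\qquad k=1,\dots,d.
\]
Consider the matrix polynomial $f(\zeta):=\sum_{k=1}^d\ol{R_k}\zeta^{2^k}$, where the bar denotes entrywise conjugation. By the first relation in \eqref{e:R}, $\|f\|_\infty\le\sqrt{2d}$. Hence Lemma \ref{l:discrete}(a) yields
\[
\veps\Big\|\sum\nolimits_k\Sigma R_k\otimes\ol{R_k}\Big\|\le\sqrt{2d\|Q\|}.
\]
The operator on the left is unitarily equivalent to the map $X\mapsto\sum_k\Sigma R_kXR_k^*$ between matrix spaces with the Hilbert--Schmidt norm. By the second relation in \eqref{e:R}, this map sends $I_d$, which has norm $\sqrt d$, to $d\Sigma$. Its norm is therefore at least $\sqrt d\,(\sum_js_j^2)^{1/2}$, and (b) follows.
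\end{proof}

\begin{thm}\label{t:sharp}
Let $C\in L(\calH,\calY)$, and let $\mathcal G$ be the set of all generators of exponentially stable semigroups on $\calH$ which have a bounded half-plane calculus.
\begin{enumerate}
\item[{\rm (a)}] The pair $(A,C)$ has the range property for every $A\in\mathcal G$ if and only if $C$ is of trace class.
\item[{\rm (b)}] The pair $(A,C)$ has the weak range property for every $A\in\mathcal G$ if and only if $C$ is a Hilbert--Schmidt operator.
\end{enumerate}
For any given $\kappa>1$, the counterexamples can be chosen such that the calculus has the bound $\kappa$ and $\|T(t)\|\le\kappa e^{-t}$ for $t\ge0$.
\end{thm}
\begin{proof}
Sufficiency follows from Corollary \ref{c:dichotomy}(a). For the necessity, assume that $C$ is not in the respective class and set $D:=|C|^{1/2}$ in case (a) and $D:=C$ in case (b). Then $D$ is not a Hilbert--Schmidt operator. By Lemma \ref{l:reduce} it suffices to find $A\in\mathcal G$ for which $D$ is not dominated.

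There are an orthonormal sequence $(e_j)$ in $\calH$ and numbers $s_j\ge0$ with
\[
\sum\nolimits_js_j^2e_je_j^*\le D^*D\qquad\text{and}\qquad\sum\nolimits_js_j^2=\infty.
\]
Indeed, if $D$ is compact, we take eigenvectors of $D^*D$. Otherwise, the spectral subspace of $D^*D$ for some interval $[\delta,\infty)$, $\delta>0$, has infinite dimension, and we take any orthonormal sequence in it and $s_j^2=\delta$.

Set $\veps:=(\kappa-1)/4$. We split the sequence $(e_j)$ into consecutive finite blocks. The $i$-th block starts with a set $I_i$ of indices so large that $\frac{\veps^2}2\sum_{j\in I_i}s_j^2>i$. It continues with as many further indices as are needed to reach the dimension of the space in Lemma \ref{l:block} for $n=|I_i|$. We identify the span $\calH_i$ of the block with that space in such a way that the $e_j$, $j\in I_i$, are the distinguished vectors. Let $W_i\in L(\calH_i)$ be the operator from the lemma, and set
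\[
A_i:=(W_i-I)(W_i+I)^{-1},\qquad\text{so that}\qquad W_i=(I+A_i)(I-A_i)^{-1}.
\]
As $W_i$ is nilpotent, Lemma \ref{l:block}(a) extends to all $f\in H^\infty(\D)$ by taking Fej\'er means. Thus
\begin{equation}\label{e:Ai}
\|h(A_i)\|\le\kappa\sup_{\Re s<0}|h(s)|
\end{equation}
for all bounded holomorphic functions $h$ on the open left half-plane.

Next, there is $\eta_i>0$ such that no $Q_i\in L(\calH_i)$ satisfies
\begin{equation}\label{e:none}
\sum_{j\in I_i}s_j^2e_je_j^*\le Q_i,\quad\|Q_i\|\le i,\quad\Re\<A_ix,Q_ix\>\le\eta_i\<Q_ix,x\>\ \text{ for }x\in\calH_i .
\end{equation}
Otherwise, compactness would give a solution with $\eta_i=0$. By the computation leading to \eqref{e:cayley}, this solution would satisfy $W_i^*Q_iW_i\le Q_i$, in contradiction to Lemma \ref{l:block}(b).

Put $\lambda_i:=i/\eta_i$ and let $A$ be the orthogonal sum of the operators $\lambda_iA_i-I$ on $\calH_i$ and of $-I$ on $(\bigoplus_i\calH_i)^\perp$. By \eqref{e:Ai}, $A$ generates a $C_0$-semigroup with $\|T(t)\|\le\kappa e^{-t}$, and $\|r(A)\|\le\kappa\|r\|_\omega$ for every $\omega>0$. Suppose that $D^*D\le Q$ for some $Q\in\calQ_\omega$, and let $Q_i$ be the compression of $Q$ to $\calH_i$. Then
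\[
\lambda_i\Re\<A_ix,Q_ix\>\le(\omega+1)\<Q_ix,x\>,\qquad x\in\calH_i.
\]
Hence $Q_i$ satisfies \eqref{e:none} as soon as $i\ge\max\{\|Q\|,\omega+1\}$. This contradiction shows that $D$ is not dominated.
\end{proof}

Finally, we locate the point at which invertible Lyapunov operators become unavoidable. This happens when all compact outputs are to be covered.

\begin{cor}
Fix the generator $A$ and let $\dim\calY=\infty$. If $e^{-\omega t}T(t)$ is similar to a contraction semigroup for some $\omega$, then every exponentially detectable pair $(A,C)$ has the range property. Otherwise, the operators $C$ for which $(A,C)$ has the weak range property form a meagre set both in $\calS_\infty(\calH,\calY)$ and in $L(\calH,\calY)$.
\end{cor}
\begin{proof}
Differentiating $e^{-2\omega t}\<QT(t)x,T(t)x\>$ shows that the similarity holds if and only if $\calQ_\omega$ contains a strictly positive operator $Q$. In this case, \eqref{e:gps} and \eqref{e:add} give an invertible Lyapunov operator. In the other case the claim follows from Lemma \ref{l:reduce}(a) and Lemma \ref{l:baire}.
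\end{proof}

\section{Conclusion}
We studied when the form inequality behind strict dissipativity has a solution $P$ for which the output injection $-\frac12P^{-1}C^*$ is defined. Exponential detectability is not sufficient, not even for a stable analytic semigroup with a scalar output. It is sufficient if $A$ has a bounded half-plane calculus and $C$ is of trace class, and both assumptions are optimal in the sense of Corollary \ref{c:dichotomy}(b) and Theorem \ref{t:sharp}. For the inclusion $\ran C^*\subset\ran P^{1/2}$, the Hilbert--Schmidt class takes over the role of the trace class. Two questions remain open. Proposition \ref{p:weak} decides the weak range property for an individual pair, but we have no comparable criterion for the range property. Nor have we characterized the generators for which all detectable outputs in a Schatten class $\calS_p$, $1<p<\infty$, have the range property.

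\appendix
\section{Tools from operator theory}\label{as:tools}
The following classical results are used above.
\begin{enumerate}
\item[(A1)] {\em Douglas' lemma} \cite{Douglas}. For $D\in L(\calH,\calZ)$ and $R=R^*\in L(\calH)$, the following are equivalent: $\ran D^*\subset\ran R$; $D^*D\le kR^2$ for some $k>0$; $D^*=RG$ for some $G\in L(\calZ,\calH)$.

\item[(A2)] {\em Von Neumann's inequality with matrix coefficients}, a consequence of Sz.-Nagy's dilation theorem \cite[Chapter 1]{Paulsen}. If $W$ is a Hilbert space contraction and $f(\zeta)=\sum_ka_k\zeta^k$ has matrix coefficients of a common, possibly rectangular, size, then $\|\sum_kW^k\otimes a_k\|\le\|f\|_\infty$.

\item[(A3)] {\em Extension and factorization of completely bounded maps} \cite[Chapter 8]{Paulsen}. Let $X_k\in L(\calH,\calZ)$, $k\ge0$, satisfy $\|\sum_kX_k\otimes a_k\|\le\kappa\|f\|_\infty$ for all matrix polynomials $f(\zeta)=\sum_ka_k\zeta^k$. Then $X_k=J_1U^kJ_2$ for all $k\ge0$, where $U$ is a unitary operator on some Hilbert space, $\|J_1\|\le1$, and $\|J_2\|\le\kappa$.

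\item[(A4)] {\em Bourgain's theorem} \cite{Bourgain84}. Every bounded linear map $J$ from the disc algebra into a Hilbert space is $2$-summing, with $2$-summing norm at most $\beta\|J\|$ for an absolute constant $\beta$. By Pietsch's domination theorem, this means that there is a probability measure $\mu$ on $\T$ with $\|Jf\|\le\beta\|J\|\|f\|_{L^2(\mu)}$ for all $f$ in the disc algebra.

\item[(A5)] {\em Fan's minimax theorem} \cite{Fan}. Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space and let $Y$ be a non-empty convex set. If $\varphi:X\times Y\to\mathbb R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_X\inf_Y\varphi=\inf_Y\max_X\varphi$.
\end{enumerate}
\end{document}
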